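# A Necessary and Sufficient Condition for a Finite-Input Channel to Satisfy the Partial Strong Converse Against Every Eavesdropper

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wiretap codes with asymptotic error probability $\varepsilon$ and variational-distance leakage $\delta$, without assuming degradedness, memorylessness or stationarity. Call a channel *stable* if, uniformly over input distributions, its normalized information density concentrates given the input. If the main channel is stable, then for every eavesdropper and all $\varepsilon+\delta<1$, the secrecy capacity depends only on $\delta/(1-\varepsilon)$. In particular, the partial strong converse holds: with vanishing leakage, neither the capacity nor its optimistic version depends on $\varepsilon$. For finite input alphabets, stability is also necessary for this property to hold against every eavesdropper. If both channels are stable, the capacity is constant on $\varepsilon+\delta<1$. Finite-alphabet channels with finite input memory are stable when their noise is a Bernoulli process, but we construct an unstable erasure channel whose erasure pattern is mixing of all orders. For non-stationary memoryless wiretap channels on fixed finite alphabets, the capacity equals its optimistic version if and only if the Cesàro means of the component secrecy capacities converge.

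## I. Introduction

Confidential data often travel over links whose noise comes in bursts or drifts over time, and an eavesdropper's link may be far less regular than the intended one. The basic model is Wyner's wiretap channel [2]. A sender encodes a message into an input $X$, the legitimate receiver must recover it from $Y$, and the eavesdropper must learn almost nothing about it from $Z$. For a discrete memoryless wiretap channel (DM-WTC) $W$, the largest rate at which error and leakage can both vanish is [3]

$$C_{\rm s}(W)=\max_{V-X-(Y,Z)} I(V;Y)-I(V;Z). \tag{1}$$

Tan and Bloch [1, Thm. 3] proved that, for a degraded DM-WTC, tolerating an error probability $\varepsilon<1$ does not increase this rate as long as the leakage vanishes. They called this the *partial strong converse*. They left open the case of channels with memory, as well as a necessary and sufficient condition for non-stationary channels.

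In this paper we determine exactly which finite-input main channels satisfy the partial strong converse against every eavesdropper. Discrete memoryless channels are among them, so the $\varepsilon$-independence in [1] needs no structural assumption on the eavesdropper. As usual, the code may depend on the laws of both channels.

### A. Related Work

Hayashi, Tyagi and Watanabe [4] extended the theorem of [1] to all $\varepsilon+\delta<1$, where $\delta$ is the leakage in variational distance. Degradedness was removed by Wei and Ulukus [5] for vanishing leakage, and by Graves and Wong [6] and Tyagi and Watanabe [7] for $\varepsilon+\delta<1$. Yang, Schaefer and Poor [8] gave second-order bounds. For semi-deterministic channels, their second-order term depends on $\delta/(1-\varepsilon)$.

Exponential strong converses are now known for finite-dimensional quantum wiretap channels. Wilde [9] treated degradable channels, Beigi and Tomamichel [10] treated general ones, and Cheng, Hirche and Tomamichel [11] found the exact exponent for fidelity.

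All these asymptotic results take both channels to be memoryless. For arbitrary channels there are general capacity formulas [12], [13] and a criterion for the partial strong converse [1, Cor. 2]. That criterion compares two optimizations over auxiliary processes for a given pair of channels. Our condition involves one channel at a time. We know of no earlier strong converse that leaves the eavesdropper's channel arbitrary.

### B. Summary of Our Approach

We use the information spectrum method [14]. Starting from an unreliable code, we simulate a second copy of the channel output and condition the encoder on the event that this copy carries enough information about the message. Stability transfers this property to the real output. Random coding over the conditioned distribution then yields a reliable code.

Conditioning on a good event is also central to [6], [7], and deriving strong converses from concentration goes back to the blowing-up lemma [15], studied for processes in [16]. Our verification of stability borrows output smoothing from [17], and Lipschitz and variance estimates for log-densities from [18], [19].

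### C. Main Contributions

1. A stable main channel satisfies the partial strong converse against every eavesdropper, and its capacity on $\varepsilon+\delta<1$ depends only on $\delta/(1-\varepsilon)$ (Theorem 1).
2. For finite input alphabets, stability is necessary for this. The same condition characterizes the eavesdroppers against which tolerating a leakage $\delta<1$ never helps a reliable code (Theorem 2).
3. Two stable channels obeying a growth condition have an $n$-letter $(\varepsilon,\delta)$-capacity formula (Theorem 3).
4. For finite alphabets and finite input memory, Bernoulli noise gives stability, but noise that is mixing of all orders need not (Theorems 4 and 5).
5. We settle the non-stationary question of [1] for fixed finite alphabets, and treat Gaussian channels with bounded signal-to-noise ratio (Theorems 6 and 7).

### D. Paper Organization

Section II gives the model, Section III states the results, and Section IV lists open problems. All proofs are in Section V.

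## II. System Model and Definitions

### A. Basic Notations

Logarithms are natural. We write $u_+=\max\{u,0\}$ and $[i:j]=\{i,\dots,j\}$. The binary entropy is $h_{\rm b}$, and $\mathbb V(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$. The letters $X,Y,Z$ denote entire blocks. Auxiliary variables $V$ take finitely many values, and all spaces are standard Borel.

### B. System Model

A *channel* is a sequence of jointly measurable densities $w_n(y|x)$, $x\in\mathcal X_n$, with respect to $\sigma$-finite measures. The set $\mathcal X_n$ consists of the admissible input words, so it incorporates any cost constraint. The channel is *finite-input* if $\mathcal X_n\subseteq\mathcal X^n$ for a fixed finite set $\mathcal X$. A *wiretap channel* consists of a main channel $X\to Y$ and an eavesdropper's channel $X\to Z$. Only these two marginals matter.

**Definition 1.** A *code* consists of a message $J$ uniform on $[1:M]$, a stochastic encoder $J\to X$ and a decoder $Y\to\hat J$. Its *error* is $\Pr[\hat J\ne J]$ and its *leakage* is $\mathbb V(P_{JZ},P_JP_Z)$.

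A code with leakage $\delta$ satisfies

$$I(J;Z)\le\delta\log M+h_{\rm b}(\delta). \tag{2}$$

This follows by coupling $P_{J|Z=z}$ maximally with $P_J$, applying Fano's inequality, and averaging over $z$.

**Definition 2.** Consider sequences of codes whose errors and leakages satisfy $\limsup\varepsilon_n\le\varepsilon$ and $\limsup\delta_n\le\delta$. The *capacity* $C(\varepsilon,\delta)$ is the supremum of $\liminf\frac1n\log M_n$ over these sequences. The *optimistic capacity* $\overline C(\varepsilon,\delta)$ is the supremum of $\limsup\frac1n\log M_n$. Replacing the leakage constraint by strong secrecy, $I(J;Z)\to0$, defines $C^{(1)}(\varepsilon)$ and $\overline C^{(1)}(\varepsilon)$.

These two criteria are the metrics $\mathbb S_2$ and $\mathbb S_1$ of [1]. The metrics $\mathbb S_3$, $\mathbb S_4$ and $\mathbb S_6$, with the last required for every threshold, give the same capacities as $\mathbb S_2$ [1, Thm. 1]. We exclude $\mathbb S_5=\frac1n\mathbb V$, which tends to zero for every code.

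**Definition 3.** The *partial strong converse* holds if $C(\varepsilon,0)$ and $\overline C(\varepsilon,0)$ are both independent of $\varepsilon\in[0,1)$. The *strong converse* holds if $C$ and $\overline C$ are both constant on $\varepsilon+\delta<1$. Either property holds *in the strict sense* if also $C(0,0)=\overline C(0,0)$.

The formal definition in [1] is the strict one. The extra equality cannot be guaranteed against every eavesdropper, since an eavesdropper may see everything at odd blocklengths and nothing at even ones.

## III. Main Results

### A. Basic Quantities

For an input distribution $P$ with output density $p$, let $\imath_P(x;y)=\log\frac{w_n(y|x)}{p(y)}$. Let $Y'$ be a second output for the same input $X\sim P$, conditionally independent of $Y$ given $X$. Put

$$\psi_n(\gamma)=\sup_P\ \Pr\big[\,|\imath_P(X;Y)-\imath_P(X;Y')|>n\gamma\,\big]. \tag{3}$$

**Definition 4.** A channel is *stable* if $\psi_n(\gamma)\to0$ for every $\gamma>0$. It is *bounded* if there are $\kappa\ge1$ and probability densities $q_n$ such that, for all $n$ and $x$,

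$$\mathbb E\Big[\Big(\log\frac{w_n(Y|x)}{q_n(Y)}-\kappa n\Big)_+\,\Big|\,X=x\Big]\le\kappa. \tag{4}$$

Stability allows the information density to vary freely with the input, and restricts only the fluctuation caused by noise. Channels with a finite input or output alphabet are bounded: take $q_n$ to be the output law of a uniform input, or the uniform law, respectively.

Finally, at blocklength $n$, let

$$\Gamma_n=\sup_{V-X-(Y,Z)}I(V;Y)-I(V;Z). \tag{5}$$

### B. Strong Converse Results for General Wiretap Channels

**Theorem 1 (Stability Suffices).** *Let $\varepsilon,\delta\ge0$ and $\varepsilon+\delta<1$. The following statements hold for the capacities and also for the optimistic capacities.*

*(a) If the main channel is stable, then for every eavesdropper's channel,*

$$C(\varepsilon,\delta)=C\Big(0,\frac{\delta}{1-\varepsilon}\Big)\qquad\text{and}\qquad C^{(1)}(\varepsilon)=C^{(1)}(0). \tag{6}$$

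*(b) If the eavesdropper's channel is stable, then for every main channel, $C(\varepsilon,\delta)\le C\big(\frac{\varepsilon}{1-\delta},0\big)$.*

*(c) If both channels are stable, the strong converse holds.*

The dependence on $\delta/(1-\varepsilon)$ can be nontrivial. Take a noiseless binary main channel, and an eavesdropper who sees the whole input with probability $1/2$ and nothing otherwise. Running the decoder on $Z$ shows that $\delta_n\ge(1-\varepsilon_n)/2-1/M_n$, while uncoded transmission has leakage at most $1/2$. So the capacity jumps from $0$ to $\log2$ at $\delta/(1-\varepsilon)=1/2$.

**Theorem 2 (Characterization).** *For a finite-input channel $\mathbf W$, the following are equivalent.*

*(i) $\mathbf W$ is stable.*

*(ii) With $\mathbf W$ as main channel, the partial strong converse holds against every eavesdropper.*

*(iii) With $\mathbf W$ as eavesdropper's channel, $C(0,\delta)$ and $\overline C(0,\delta)$ are independent of $\delta\in[0,1)$ for every main channel.*

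*(iv) For all nonempty sets $\mathcal A_n\subseteq\mathcal X_n$, the ordinary capacity and optimistic capacity of $\mathbf W$, with inputs restricted to $\mathcal A_n$, are independent of the error $\varepsilon\in[0,1)$.*

*If $\mathbf W$ is unstable, then (ii) and (iii) fail, for the optimistic capacity, with a deterministic second channel. The failure of (ii) persists under strong secrecy.*

Thus a finite-input channel satisfies the partial strong converse against every eavesdropper exactly when it satisfies the ordinary strong converse, in the sense of (iv), under every input constraint.

**Theorem 3 (Capacity Formula).** *Let both channels be bounded with constant $\kappa$. Let $0<\gamma\le1$ and $n\gamma\ge18\kappa$. Put $K=90\kappa^2/\gamma^2$ and $\omega_n=\psi^Y_n(\gamma)+\psi^Z_n(\gamma)+e^{-n\gamma}$, where the superscripts identify the channel.*

*(a) Every code with $\log M\ge\Gamma_n+14n\gamma$ has $\varepsilon_n+\delta_n\ge1-K\omega_n$.*

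*(b) Whenever $0\le\log M\le\Gamma_n-14n\gamma$, some code of size $M$ has $\varepsilon_n+\delta_n\le K\omega_n$.*

*Hence, if both channels are also stable and $\varepsilon+\delta<1$,*

$$C(\varepsilon,\delta)=\liminf_{n\to\infty}\frac{\Gamma_n}{n},\qquad \overline C(\varepsilon,\delta)=\limsup_{n\to\infty}\frac{\Gamma_n}{n}. \tag{7}$$

### C. Strong Converse Theorems for Specific Channel Models

#### 1) Channels with Stationary Noise

Consider finite alphabets and a channel of the form

$$Y_i=g(x_{i-d},\dots,x_{i+d},N_i). \tag{8}$$

Here $N$ is a finite-alphabet stationary process independent of the input, and inputs outside $[1:n]$ equal a fixed symbol.

The process $N$ is *Bernoulli* if $N_i=F\big((\xi_{i+j})_{j\in\mathbb Z}\big)$ for an i.i.d. sequence $\xi$ and a measurable map $F$. Functions of irreducible aperiodic finite Markov chains are examples [20]. No rate of decay of correlations is assumed.

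**Theorem 4 (Bernoulli Noise).** *A channel of the form (8) with Bernoulli noise is stable. If both channels have this form with Bernoulli noise, the strong converse holds in the strict sense, with capacity $\lim\Gamma_n/n$.*

For the ordinary strong converse over erasure or additive channels, ergodic noise is enough [14]. With an eavesdropper it is not. A stationary process is *mixing of all orders* if any fixed number of fixed-length windows become asymptotically independent as their mutual distances grow.

**Theorem 5 (Mixing Is Not Enough).**

*(a) There is a stationary binary process $U$, mixing of all orders, such that the binary erasure channel delivering $x_i$ exactly when $U_i=1$ is unstable. This channel satisfies the ordinary strong converse, but violates the partial strong converse against some deterministic eavesdropper.*

*(b) There is a main channel on $\mathbb Z_3^2$ with stationary ergodic additive noise, and a deterministic memoryless eavesdropper, for which $\overline C(0,0)\le\frac32\log2<\log3\le C(\frac12,0)$.*

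#### 2) Non-Stationary Wiretap Channels

Theorem 4 of [1] gives a sufficient condition for products of degraded, weakly symmetric channels. The next result removes both assumptions and gives the exact condition.

**Theorem 6 (Non-Stationary Channels).** *Let the wiretap channel be the product of arbitrary DM-WTCs $W_1,W_2,\dots$ on fixed finite alphabets. Both marginal channels are stable, and for $\varepsilon+\delta<1$,*

$$C(\varepsilon,\delta)=C^{(1)}(\varepsilon)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nC_{\rm s}(W_i).$$

*The optimistic capacities equal the corresponding $\limsup$. Hence the strong converse, full or partial, holds in the strict sense if and only if these means converge.*

Taking all $W_i$ equal and degraded recovers [1, Thm. 3].

#### 3) Gaussian and Other Continuous Channels

**Theorem 7 (General Alphabets).** *Let $w_n(y|x)=\prod_{j=1}^nw_{n,j}(y_j|x)$, where each factor may depend on the whole input word. Suppose there are probability densities $q_{n,j}$ and a constant $K_0$ such that, for all $n$ and $x$,*

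$$\sum_{j=1}^n\mathbb E[\ell_j^2\mid X=x]\le K_0n,\qquad \ell_j=\Big(\log\frac{w_{n,j}(Y_j|X)}{q_{n,j}(Y_j)}\Big)_+. \tag{9}$$

*Then the channel is stable and bounded.*

*The same conclusion holds for $Y=u_n(x)+N\in\mathbb R^n$, where $N\sim\mathcal N(0,\Sigma_n)$ with $\Sigma_n$ invertible, provided $u_n(x)^{\mathsf T}\Sigma_n^{-1}u_n(x)\le Sn$ for a constant $S$ and all admissible $x$.*

In particular, (6) holds for a power-constrained additive white Gaussian main channel against every eavesdropper.

## IV. Conclusion and Future Work

For finite-input channels, stability is the exact condition for the partial strong converse against every eavesdropper. Three questions remain.

First, for channels of the form (8), Bernoulli noise suffices and mixing of all orders does not. We do not know whether a trivial tail $\sigma$-field suffices.

Second, the eavesdropper in Theorem 5(a) is allowed to have memory. It is open whether a memoryless one can be used with mixing noise.

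Third, our necessity proof uses a finite input alphabet and a subsequence of blocklengths. It would be interesting to characterize the $\varepsilon$-independence of $C$ alone.

## V. Proofs

### A. Preliminary Lemmas

If $T$ has density $p$ and $q$ is any probability density, Markov's inequality gives

$$\Pr\Big[\log\frac{q(T)}{p(T)}>t\Big]\le e^{-t}. \tag{10}$$

The positive part of this logarithm therefore has mean at most $1$ and second moment at most $2$. We also use (10) conditionally.

For a chain $V-X-(Y,Z)$, write $\imath(V;Y)=\log\frac{p(Y|V)}{p(Y)}$. Let $(Y',Z')$ be a second output pair, independent of $(V,Y,Z)$ given $X$.

An event $G$ is *admissible* if it is determined by $(V,X,Y',Z')$ and has probability $\pi>0$. Conditioned on $G$, the chain $V-X-(Y,Z)$ still holds with the same channels. A subscript $G$ refers to this conditional law. Statements about $Y$ below apply equally to $Z$.

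**Lemma 1.**

*(a) $\Pr[|\imath(V;Y)-\imath(V;Y')|>2n\gamma]\le2\psi_n(\gamma)$.*

*(b) For admissible $G$ and $t>0$, $\Pr_G[|\imath_G(V;Y)-\imath(V;Y)|>2t]\le4e^{-t}/\pi$.*

*(c) If the channel is bounded, then $\mathbb E(-\imath(V;Y))_+\le1$ and $\mathbb E(\imath(V;Y)-\kappa n)_+\le\kappa+2$. Hence, for $a\ge0$,*

$$a\Pr[\imath(V;Y)\ge a]-1\le I(V;Y)\le a+\kappa n\Pr[\imath(V;Y)>a]+\kappa+2. \tag{11}$$

*Proof.* (a) We have $\imath(V;Y)=\imath_{P_X}(X;Y)-\imath_{P_{X|V}}(X;Y)$. Apply (3) to each term, conditioning on $V$ for the second.

(b) The difference equals $\log\frac{p_G(Y|V)}{p(Y|V)}-\log\frac{p_G(Y)}{p(Y)}$. By (10), each logarithm is below $-t$ with $\Pr_G$-probability at most $e^{-t}$. Each exceeds $t$ with $\Pr$-probability at most $e^{-t}$, hence with $\Pr_G$-probability at most $e^{-t}/\pi$.

(c) The first bound follows from (10). For the second, write

$$\imath(V;Y)=\log\frac{p(Y|V)}{w_n(Y|X)}+\log\frac{w_n(Y|X)}{q_n(Y)}+\log\frac{q_n(Y)}{p(Y)}.$$

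Apply (10) to the outer terms and (4) to the middle term. ∎

**Lemma 2** (cf. [14], [13]). *A code with error $\varepsilon_n$ and leakage $\delta_n$ satisfies*

$$\Pr[\imath(J;Y)\le\log M-t]\le\varepsilon_n+e^{-t},\qquad \Pr[\imath(J;Z)>t]\le\delta_n+e^{-t}.$$

*Proof.* On the first event, $p(y|m)\le Me^{-t}p(y)$. Summing over the disjoint decoding sets shows that this event and correct decoding occur together with probability at most $e^{-t}$. The second event has probability at most $e^{-t}$ under $P_JP_Z$. ∎

The next lemma is the resolvability construction of [12], with the estimates of [21], [22], applied to the conditioned law.

**Lemma 3.** *Let $G$ be admissible, $t\ge1$, $b\ge0$ and $1\le M\le e^{a-b-8t}$. There is a random code of size $M$, with inputs drawn from the conditional law given $G$, such that*

$$\mathbb E[\mathrm{error}]\le\Pr\nolimits_G[\imath(V;Y)<a]+5e^{-t}/\pi, \tag{12}$$

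$$\mathbb E[\mathrm{leakage}]\le\Pr\nolimits_G[\imath(V;Z)>b]+5e^{-t}/\pi, \tag{13}$$

$$\mathbb E[I(J;Z)]\le\mathbb E_G(\imath(V;Z)-b)_++9e^{-t}/\pi. \tag{14}$$

*Proof.* Let $L=\lceil e^{b+4t}\rceil$, so that $ML\le e^{a-3t}$. Draw $V_{ml}$, for $m\le M$ and $l\le L$, independently from $P_{V|G}$. To send $m$, pick $l$ uniformly and draw $X$ from $P_{X|V=V_{ml},G}$.

*Error.* The decoder looks for a unique $m$ with $\imath_G(V_{ml};Y)\ge a-2t$ for some $l$. Each codeword of another message passes this test with probability at most $e^{-(a-2t)}$, so these codewords contribute at most $e^{-t}$. Lemma 1(b) bounds the probability that the transmitted codeword fails the test. This gives (12).

*Leakage.* Split the density $\frac1L\sum_lp_G(z|V_{ml})$ as $g_m(z)+h_m(z)$, where $g_m$ collects the terms with $\imath_G(V_{ml};z)\le b+2t$. Let $\bar g$ be the average of the $g_m$. Since every $h_m\ge0$, the leakage is at most

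$$\frac1M\sum_m\int\big(|g_m-\bar g|+h_m\big).$$

By Lemma 1(b), $\mathbb E\int h_m\le\Pr_G[\imath(V;Z)>b]+4e^{-t}/\pi$. The $g_m(z)$ are i.i.d. in $m$, so $g_m(z)-\bar g(z)$ has mean zero and variance at most

$$\operatorname{Var}g_m(z)\le\frac{e^{b+2t}}{L}\,p_G(z)^2\le e^{-2t}p_G(z)^2.$$

Hence $\mathbb E\int|g_m-\bar g|\le e^{-t}$, which gives (13).

*Mutual information.* Bound $I(J;Z)$ by the average of $D(P_{Z|J=m}\|P_{Z|G})$. Jensen's inequality over the unused codewords gives

$$\mathbb E[I(J;Z)]\le\mathbb E_G\log\big(1+e^{\imath_G(V;Z)}/L\big).$$

Since $\log(1+e^u)\le e^{-t}+(u+t)_+$, this is at most

$$e^{-t}+\mathbb E_G(\imath(V;Z)-b)_++\mathbb E_G(\imath_G(V;Z)-\imath(V;Z)-2t)_+.$$

Integrating the tail bound of Lemma 1(b) bounds the last term by $8e^{-t}/\pi$. ∎

To extract one code, suppose two nonnegative costs have expectations at most $u\in(0,1)$ and $v$. The first is at most $\sqrt u$ with probability at least $1-\sqrt u$. Some realization therefore has costs at most $\sqrt u$ and $v/(1-\sqrt u)$. We use this with $u\to0$. When the size allowed by Lemma 3 is below one, we use the one-message code, which has zero error and leakage.

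### B. Proof of Theorem 1

Take a sequence of codes with $\limsup\varepsilon_n\le\varepsilon$ and $\limsup\delta_n\le\delta$. Fix $\gamma>0$, and put $t=n\gamma$ and $V=J$.

(a) Let $G=\{\imath(J;Y')>\log M-t\}$. By Lemma 2, $\pi\ge1-\varepsilon-o(1)$. Lemmas 1(a) and 2 give

$$\Pr\nolimits_G[\imath(J;Y)<\log M-3t]\le\frac{2\psi_n^Y(\gamma)}{\pi}\to0,\qquad \Pr\nolimits_G[\imath(J;Z)>t]\le\frac{\delta_n+e^{-t}}{\pi}.$$

Apply Lemma 3 with $a=\log M-3t$ and $b=t$. We obtain codes of size at least $\frac12Me^{-12t}$, with vanishing error and with leakage at most $\delta/(1-\varepsilon)+o(1)$. The rate loss is at most $12\gamma+o(1)$ at every large blocklength. Letting $\gamma\downarrow0$ proves "$\le$" in the first identity of (6), for both $C$ and $\overline C$.

For "$\ge$" we use the device of [8, Thm. 10]. Modify an encoder so that, with probability $\varepsilon$, it ignores the message and sends a fixed word. This adds at most $\varepsilon$ to the error and multiplies the leakage by $1-\varepsilon$.

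Now suppose that $I(J;Z)\to0$. Then $\delta_n\to0$ by Pinsker's inequality. From $\log u\le u-1$ we get $\mathbb E(-\imath(J;Z))_+\le\delta_n$. Hence

$$\mathbb E_G(\imath(J;Z)-t)_+\le\frac{I(J;Z)+\delta_n}{\pi}\to0.$$

By (14), the new codes can be chosen strongly secure. This proves the second identity.

(b) Let $G=\{\imath(J;Z')\le t\}$, so that $\pi\ge1-\delta-o(1)$. Then

$$\Pr\nolimits_G[\imath(J;Z)>3t]\le\frac{2\psi^Z_n(\gamma)}{\pi}\to0,\qquad \Pr\nolimits_G[\imath(J;Y)<\log M-t]\le\frac{\varepsilon_n+e^{-t}}{\pi}.$$

Apply Lemma 3 with $a=\log M-t$ and $b=3t$, and let $\gamma\downarrow0$.

(c) Parts (a) and (b) give $C(\varepsilon,\delta)=C(0,\frac\delta{1-\varepsilon})\le C(0,0)$, and the reverse inequality is trivial. The same holds for $\overline C$. ∎

### C. Proof of Theorem 2

By Theorem 1, (i) implies (ii) and (iii). It also implies (iv), because restricting the inputs preserves stability and we may take $Z$ constant. Suppose from now on that $\mathbf W$ is unstable.

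*Step 1: a set of inputs with fluctuating information density.* By the symmetry between $Y$ and $Y'$, there are $\gamma>0$ and input laws $P_n$ such that $\Pr[\imath-\imath'>4n\gamma]$ does not tend to zero. Here $\imath=\imath_{P_n}(X;Y)$ and $\imath'=\imath_{P_n}(X;Y')$.

Put $\jmath=-\log P_n(X)$, and note that $\imath,\imath'\le\jmath$. By (10), outside an event of probability $2e^{-n\gamma}$ we have $\imath'\ge-n\gamma$ and $\jmath\le n\log|\mathcal X|+n\gamma$. Divide the resulting ranges of $\imath'/n$ and $\jmath/n$ into finitely many intervals of length $\gamma$. The pigeonhole principle gives $r,h\ge0$, $c>0$ and an infinite set $\mathcal N$ such that, for $n\in\mathcal N$,

$$\Pr[\,\imath'<nr,\ \ \imath>n(r+3\gamma),\ \ nh\le\jmath<n(h+\gamma)\,]\ge2c.$$

In particular, $h>r+2\gamma$.

For $n\in\mathcal N$, let $\mathcal A_n$ be the set of $x$ satisfying $nh\le-\log P_n(x)<n(h+\gamma)$ and

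$$\Pr[\imath<nr\mid X=x]\ge c,\qquad\Pr[\imath>n(r+3\gamma)\mid X=x]\ge c. \tag{15}$$

Given $X$, the variables $\imath$ and $\imath'$ are i.i.d. Hence $2c\le P_n(\mathcal A_n)+c$, that is, $P_n(\mathcal A_n)\ge c$. For $n\notin\mathcal N$, set $\mathcal A_n=\emptyset$.

In the constructions below, we apply Lemma 3 with $V=X\sim P_n$, $G=\{X\in\mathcal A_n\}$ and $t=\sqrt n$. We use one-message codes for $n\notin\mathcal N$.

*Step 2: (ii) and (iv) fail.* Let the eavesdropper see a fixed symbol $*$ if $x\in\mathcal A_n$, and see $x$ otherwise. Take $a=n(r+3\gamma)$ and $b=0$ in Lemma 3. The resulting codes have error at most $1-c+o(1)$. They use only inputs in $\mathcal A_n$, so $Z$ is constant. Thus

$$\overline C(1-c,0)\ge\overline C^{(1)}(1-c)\ge r+3\gamma.$$

Conversely, suppose codes with $\varepsilon_n,\delta_n\to0$ have $\log M\ge n(r+\gamma)$ for infinitely many $n$, and consider only those $n$. When $X\notin\mathcal A_n$, the eavesdropper can simulate $Y$ and run the decoder. This recovers $J$ with probability at least $\Pr[X\notin\mathcal A_n]-\varepsilon_n$. Under $P_JP_Z$, any guess succeeds with probability at most $1/M$. So

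$$\Pr[X\notin\mathcal A_n]\le\varepsilon_n+\delta_n+1/M\to0,$$

and eventually $n\in\mathcal N$.

As in Lemma 2, correct decoding together with $\imath_{P_n}(X;Y)<nr$ has probability at most $e^{nr}/M\le e^{-n\gamma}$. By (15),

$$\varepsilon_n\ge c\Pr[X\in\mathcal A_n]-e^{-n\gamma}\to c,$$

a contradiction. Hence $\overline C^{(1)}(0)\le\overline C(0,0)\le r+\gamma$, and (ii) fails.

The same two bounds disprove (iv). Restrict the inputs to $\mathcal A_n$ for $n\in\mathcal N$, and to a single word otherwise.

*Step 3: (iii) fails.* Now $\mathbf W$ is the eavesdropper's channel, with output $Z$. Let the legitimate receiver see $x$ if $x\in\mathcal A_n$, and see $*$ otherwise. On $G$, the legitimate receiver's information density is $\jmath\ge nh$. Lemma 3 with $a=nh$ and $b=nr$, together with (15), gives

$$\overline C(0,1-c)\ge h-r.$$

Conversely, suppose codes with $\varepsilon_n,\delta_n\to0$ have $\log M\ge n(h-r-\gamma)$ for infinitely many $n$, and consider only those $n$. The output $*$ decodes to only one message, so $\Pr[X\notin\mathcal A_n]\le\varepsilon_n+1/M\to0$.

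Put $t=n\gamma/4$, and let $q(x|z)$ be the posterior of the input under $P_n$. Densities denoted by $p$ refer to the code. The decoded message is a function of $X$, so Lemma 2 applies with $X$ in place of $Y$. Using also (10), we have with probability tending to one

$$\log M-2t<\imath(J;X)-\imath(J;Z)=\log\frac{p(X|J,Z)}{p(X|Z)}\le-\log p(X|Z)\le-\log q(X|Z)+t.$$

For $x\in\mathcal A_n$ we have $-\log q(x|Z)=-\log P_n(x)-\imath_{P_n}(x;Z)$. By (15), this is below $n(h-r-2\gamma)$ with conditional probability at least $c$. For large $n$ these events intersect, so $\log M<n(h-r-\frac54\gamma)$, a contradiction. Hence $\overline C(0,0)\le h-r-\gamma$. ∎

### D. Proof of Theorem 3

Put $t=n\gamma\ge18\kappa$. Lemma 1(c) gives $0\le\Gamma_n\le\kappa n+\kappa+2$.

(a) Take $V=J$ and

$$G=\{\imath(J;Y')>\log M-t,\ \ \imath(J;Z')\le t\}.$$

By Lemma 2, $\pi\ge1-\varepsilon_n-\delta_n-2e^{-t}$. If $\pi=0$ we are done. Otherwise put $u=4\omega_n/\pi$ and $a=\Gamma_n+6t$, so that $a\le\log M-5t$. Lemma 1(a) and (b) give

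$$\Pr\nolimits_G[\imath_G(J;Y)<a]\le u,\qquad\Pr\nolimits_G[\imath_G(J;Z)>5t]\le u.$$

The conditional law is a candidate in (5). Applying (11) to it gives

$$\Gamma_n\ge a(1-u)-1-(5t+\kappa nu+\kappa+2).$$

Therefore $u(a+\kappa n)\ge t-\kappa-3\ge t/2$. Since $a+\kappa n\le11\kappa n$, we obtain $\pi\le88\kappa\omega_n/\gamma$. This proves (a).

(b) Here $\Gamma_n\ge14t$. Choose $(V,X)$ with $I(V;Y)-I(V;Z)\ge\Gamma_n-1$. Let $A$ and $B$ be the values of $\imath(V;Y')$ and $\imath(V;Z')$ clipped to $[0,\kappa n]$. By Lemma 1(c),

$$\mathbb E[A-B]\ge\Gamma_n-1-2(\kappa+3)\ge\Gamma_n-t/2.$$

Since $A-B\le\kappa n$, the event $A-B\ge\Gamma_n-t$ has probability at least $\gamma/(2\kappa)$. The variable $\lceil B/t\rceil$ takes at most $3\kappa/\gamma$ values. So there is $b_0\ge0$ for which

$$G=\{A-B\ge\Gamma_n-t,\ \ b_0-t<B\le b_0\}$$

has probability $\pi\ge\gamma^2/(6\kappa^2)$.

On $G$ we have $A>0$ and $B<\kappa n$. Hence, on $G$,

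$$\imath(V;Y')\ge A>\Gamma_n+b_0-2t,\qquad \imath(V;Z')\le B\le b_0.$$

Apply Lemma 3 with $a=\Gamma_n+b_0-4t$ and $b=b_0+2t$. By Lemma 1(a), the expected sum of error and leakage is at most $10\omega_n/\pi\le K\omega_n$. This proves (b).

For stable channels, $\omega_n\to0$ for each $\gamma$. Letting $\gamma\downarrow0$ gives (7). ∎

### E. Proof of Theorem 4

We need two lemmas. For a finite output alphabet $\mathcal Y$, let

$$\chi_n(\theta)=\sup_{x,f}\Pr\big[|f(Y)-f(Y')|>n\theta\mid X=x\big],$$

where $f$ ranges over functions on $\mathcal Y^n$ that are $1$-Lipschitz in Hamming distance.

**Lemma 4.** *For each $\gamma>0$ there is $\theta=\theta(\gamma,|\mathcal Y|)>0$ such that $\psi_n(\gamma)\le\chi_n(\theta)+4e^{-n\gamma/5}$.*

*Proof.* Let $\eta=1-e^{-\gamma/5}$ and $\lambda=\log(|\mathcal Y|/\eta)$. Given a law $\mu$ on $\mathcal Y^n$, form $\tilde\mu$ by replacing each coordinate, independently with probability $\eta$, by a uniform symbol. Then $\log\tilde\mu$ is $\lambda$-Lipschitz and $\tilde\mu\ge e^{-n\gamma/5}\mu$. Together with (10), this shows that for $Y\sim\mu$,

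$$\Pr\big[|\log\tilde\mu(Y)-\log\mu(Y)|>n\gamma/5\big]\le e^{-n\gamma/5}.$$

Apply this to $w_n(\cdot|X)$ and to the output law $p$, at both $Y$ and $Y'$. Outside an event of probability $4e^{-n\gamma/5}$,

$$|\imath_P(X;Y)-\imath_P(X;Y')|\le|f_X(Y)-f_X(Y')|+4n\gamma/5,$$

where $f_x=\log\tilde w_n(\cdot|x)-\log\tilde p$ is $2\lambda$-Lipschitz. Take $\theta=\gamma/(10\lambda)$. ∎

**Lemma 5** ([3], [23]). *For finite alphabets, the quantity (5) is additive over products of wiretap channels.*

*Proof.* Independent inputs give superadditivity. For the reverse inequality, add and subtract $I(V;Y_1Z_2)$ to get

$$I(V;Y_1Y_2)-I(V;Z_1Z_2)=\big[I(V;Y_2|Y_1)-I(V;Z_2|Y_1)\big]+\big[I(V;Y_1|Z_2)-I(V;Z_1|Z_2)\big].$$

Each bracket is an average of candidate values for one factor. ∎

*Stability.* Fix $\eta\in(0,\frac14)$. By martingale convergence, there are $k\ge d$ and a function $F_k$ of $\xi_{-k},\dots,\xi_k$ with $\Pr[F_k\ne F]\le\eta$. Let $\tilde Y$ be the output when $F_k$ replaces $F$.

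For any input and any $1$-Lipschitz $f$, we have $\mathbb E|f(Y)-f(\tilde Y)|\le n\eta$. Moreover, $f(\tilde Y)$ depends on $n+2k$ independent variables, each of which can change it by at most $2k+1$. The Efron–Stein inequality [24, Thm. 3.1] bounds its variance by $(n+2k)(2k+1)^2$. Hence

$$\mathbb E|f(Y)-f(Y')|\le2n\eta+O(\sqrt n),$$

uniformly in $x$ and $f$. Since $\eta$ is arbitrary, $\chi_n(\theta)\to0$ for all $\theta>0$. Lemma 4 gives stability.

*Convergence of $\Gamma_n/n$.* Choose $k$ as above for both channels, and fix an integer $b\ge4k/\eta$. Cut $[1:n]$ into blocks of length $b$, the last possibly shorter. In each block, compute the outputs with $F_k$, replacing inputs outside the block by the fixed symbol and the $\xi$'s outside the block by fresh copies. This defines a product channel with outputs $\hat Y,\hat Z$. Let $\hat\Gamma_n$ be its value of (5).

We have $\hat Y_i=\tilde Y_i$ except at $2k$ or fewer positions per block. So for $n\ge b$, the average probability that $\hat Y_i\ne Y_i$ is at most $2\eta$. Fano's inequality and concavity give, for every $(V,X)$,

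$$|I(V;Y)-I(V;\hat Y)|\le\max\{H(Y|\hat Y),H(\hat Y|Y)\}\le n\big[h_{\rm b}(2\eta)+2\eta\log|\mathcal Y|\big].$$

The analogous bound holds for $Z$. Thus $|\Gamma_n-\hat\Gamma_n|\le n\zeta(\eta)$, where $\zeta(\eta)\to0$ as $\eta\to0$.

By Lemma 5, $\hat\Gamma_n/n\to\hat\Gamma_b/b$. The upper and lower limits of $\Gamma_n/n$ therefore differ by at most $2\zeta(\eta)$, so they coincide. Now apply (7). ∎

### F. Proof of Theorem 5

For (a), we build a process whose long segments are sometimes pseudorandom and sometimes truly random, and use a Reed–Muller code to tell the two apart. Hierarchical constructions with limited independence also appear in [25]. The dimension count in Step 1 is in the style of Smolensky [26].

*Step 1: two rank estimates.* Let $s$ be odd and $R=2^s$. Let $\mathcal C$ be the Reed–Muller code of polynomials of degree at most $(s-1)/2$ on $\mathbb F_2^s$. It has dimension $R/2$.

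For $T\subseteq\mathbb F_2^s$, let $\rho(T)$ be the dimension of the restriction of $\mathcal C$ to $T$, and put $\sigma(T)=\rho(T)+\rho(T^c)\le R$. Moving one point into or out of $T$ changes each of $\rho$ and $\sigma$ by at most one. We claim that, for every fixed $D$ and all large odd $s$,

$$\mathbb E\,\sigma(T)\ge0.95R\quad\text{if $T$ is a uniformly random subset}, \tag{16}$$

$$\sigma(T)\le0.55R\quad\text{if }\deg\mathbf 1_T\le D. \tag{17}$$

For (16), we use the following case of the theorem of Kudekar et al. [27]. For Reed–Muller codes of rate $1/2$ and growing length, if bits are erased independently with a fixed probability $p<1/2$, then the expected fraction of code bits not determined by the unerased bits tends to zero.

Take $p=0.49$. The unerased set then has expected rank $R/2-o(R)$. Deleting a further $0.01R$ points on average produces a uniformly random subset. Hence $\mathbb E\rho(T)\ge0.49R-o(R)$, and likewise for $T^c$. This gives (16).

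For (17), the map $(f|_T,g|_{T^c})\mapsto f\mathbf 1_T+g\mathbf 1_{T^c}$, with $f,g\in\mathcal C$, is linear and injective. Its image consists of polynomials of degree at most $(s-1)/2+D$. So

$$\sigma(T)\le R/2+D\binom{s}{(s-1)/2}=R/2+o(R).$$

*Step 2: the process.* We define stationary binary processes $U^k$ with fair one-bit marginals and dyadic finite-dimensional probabilities. Let $U^0$ be i.i.d. fair bits, and let $n_0=1$.

Given $U^{k-1}$, put $b_k=2^{k+1}n_{k-1}$. Since the probabilities are dyadic, there are $m$ and a map $\phi:\mathbb F_2^m\to\{0,1\}^{b_k}$ that sends the uniform law to the law of a length-$b_k$ segment of $U^{k-1}$. Choose an odd $s\ge5$ for which (16) and (17) hold with $D=mk$.

Identify $\mathbb F_2^s$ with the field $\mathbb F_R$, and let $\alpha$ be a primitive element. Put $v_j=\alpha^j$ for $0\le j\le R-2$, and $v_{R-1}=0$. A *frame* is the word

$$\phi(A(v_0))\,\phi(A(v_1))\cdots\phi(A(v_{R-1})).$$

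It consists of $R$ *blocks* and has length $n_k=b_kR$. The random map $A:\mathbb F_2^s\to\mathbb F_2^m$ is chosen in one of two equally likely ways:

- In a *free* frame, $A$ is uniform among all maps.
- In an *algebraic* frame, the coordinates of $A$ are independent uniform polynomials of degree at most $k$.

Concatenate independent frames, one of them starting at position $0$. Let $U^k_i$ be the symbol at position $i+\theta$, where $\theta$ is independent and uniform on $[0:n_k-1]$. This process is stationary with fair marginals. Its probabilities are dyadic because $n_k$ is a power of two.

Polynomials of degree at most $k$ interpolate any $k+1$ points, as one sees by taking products of $k$ affine functions. Hence, given $\theta$, any $k+1$ distinct blocks are independent, and each is distributed as a segment of $U^{k-1}$.

A window of length $\ell$ crosses a block boundary with probability at most $\ell/b_k$. So its laws under $U^k$ and $U^{k-1}$ are within variational distance $\ell/b_k$. The processes therefore converge in law to a stationary process $U$, and

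$$\mathbb V\big(U_{[1:\ell]},U^k_{[1:\ell]}\big)\le\sum_{l>k}\frac{\ell}{b_l}\le\frac{2\ell}{b_{k+1}}. \tag{18}$$

*Step 3: mixing of all orders.* Fix $r$, $\ell$ and $k_0\ge r$. Let $\nu$ be the law of a length-$\ell$ window of $U^{k_0-1}$. Consider $j\le r$ such windows whose starting points are at least $b_{k_0}$ apart. We claim that, for $k\ge k_0$, their joint law under $U^k$ is within $j\ell\sum_{l=k_0}^k1/b_l$ of $\nu^{\otimes j}$.

Except with probability $j\ell/b_k$, no window crosses a block boundary of $U^k$. Condition on an offset for which this is so. If $k=k_0$, the windows lie in distinct blocks, and their law is exactly $\nu^{\otimes j}$. If $k>k_0$, group the windows by block. The groups are independent, and each has its law under $U^{k-1}$. Their inductive error bounds add, which proves the claim.

Let $k\to\infty$ and use (18). Under $U$, any $r$ such windows are within $4r\ell/b_{k_0}$ of the product of their marginals. This tends to zero as $k_0\to\infty$, so $U$ is mixing of all orders.

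*Step 4: instability.* Take $n=n_k$ and $b=b_k$, and index time as $jb+u$ with $0\le j<R$ and $0\le u<b$. Choose independent uniform codewords $c_0,\dots,c_{b-1}\in\mathcal C$, and send $X_{jb+u}=c_u(v_j)$. Put

$$T_u=\{v_j:U_{jb+u}=1\},\qquad\Sigma=\sum_u\sigma(T_u)\le n.$$

With erasure pattern $U$, the information density is $(\log2)\sum_u\rho(T_u)$. With pattern $1-U$, it is $(\log2)\sum_u\rho(T_u^c)$. Both depend only on $U$, and their sum is $\Sigma\log2$.

First evaluate $\Sigma$ under $U^k$, given an offset $\theta<n/32$. Write $u+\theta=j_ub+u'$ with $0\le u'<b$, so that $j_u\le R/32$. Let $A$ be the map of the frame starting at position $0$. Since $v_{j+j_u}=\alpha^{j_u}v_j$ for $j\le R-2-j_u$, the set $T_u$ differs in at most $j_u+1\le R/16$ points from

$$T_u^*=\{v:\phi(A(\alpha^{j_u}v))_{u'}=1\}.$$

If this frame is algebraic, then $\mathbf 1_{T_u^*}$ has degree at most $mk$. Indeed, every Boolean function of $m$ bits has degree at most $m$, and multiplication by $\alpha^{j_u}$ is $\mathbb F_2$-linear. So (17) gives $\Sigma\le0.62n$.

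If the frame is free, then $T_u^*$ is a uniformly random subset. By (16), $\Sigma$ has conditional mean at least $0.88n$. Markov's inequality for $n-\Sigma$ then gives $\Sigma\ge0.76n$ with conditional probability at least $1/2$.

Each frame type occurs together with $\theta<n/32$ with probability $1/64$. By (18), passing from $U^k$ to $U$ changes probabilities by at most $2^{-k-1}$. So, for large $k$, both $\{\Sigma\le0.62n\}$ and $\{\Sigma\ge0.76n\}$ have probability at least $2^{-8}$ under $U$.

Two independent copies of $\Sigma$ thus differ by at least $0.14n$ with probability at least $2^{-16}$. For at least one of the patterns $U$ and $1-U$, it follows that $\psi_{n_k}(0.04)\ge2^{-17}$ for infinitely many $k$. Rename that pattern $U$. The resulting channel is unstable, and Theorem 2 supplies the eavesdropper.

Finally, let $q$ be the output law of a uniform input. For every input word, $\log(w_n/q)=(\log2)\sum_iU_i$. The ergodic theorem and [14] give the ordinary strong converse, with capacity $\frac12\log2$. This proves (a).

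*Part (b).* Let $X_i=(X_{i,0},X_{i,1})\in\mathbb Z_3^2$, and let $\Theta$ be a fair bit. At time $i$, coordinate $(i+\Theta)\bmod2$ is received without noise, and the other coordinate has independent uniform noise added. This noise process is stationary and ergodic. The eavesdropper sees $X_i$ if both coordinates are nonzero, and sees $*$ otherwise.

At time $i$, send one ternary symbol in coordinate $i\bmod2$ and zero in the other. Then $Z$ is constant, and decoding is correct whenever $\Theta=0$. Hence $C(\frac12,0)\ge\log3$.

For an arbitrary code, let $X^\theta$ list the noiseless coordinates when $\Theta=\theta$. Then $I(J;Y)\le\frac12\sum_\theta I(J;X^\theta)$, so

$$I(J;Y)-I(J;Z)\le\frac12\sum_\theta H(X^\theta|Z)\le\frac12\sum_{i=1}^n\big[H(X_{i,0}|Z_i)+H(X_{i,1}|Z_i)\big].$$

Given $Z_i=*$, the probabilities $p_0,p_1$ that the two coordinates are nonzero satisfy $p_0+p_1\le1$. Each bracket is therefore at most

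$$h_{\rm b}(p_0)+h_{\rm b}(p_1)+(p_0+p_1)\log2\le3\log2.$$

Fano's inequality and (2) give $\overline C(0,0)\le\frac32\log2$. ∎

### G. Proof of Theorem 6

Given the input, the output coordinates are independent. McDiarmid's inequality [24, Thm. 6.2] gives $\chi_n(\theta)\le2e^{-n\theta^2}$. By Lemma 4, $\psi_n(\gamma)$ decays exponentially for both channels. By Lemma 5 and (1), $\Gamma_n=\sum_{i\le n}C_{\rm s}(W_i)$. So (7) gives $C$ and $\overline C$.

The codes of Theorem 3(b) have exponentially small leakage and $\log M=O(n)$. By (2), they are strongly secure. Conversely, strong secrecy implies vanishing leakage by Pinsker's inequality. This gives $C^{(1)}$ and $\overline C^{(1)}$. ∎

### H. Proof of Theorem 7

Fix an input law $P$, and let $Y_{-j}$ denote $Y$ without its $j$th coordinate. Put

$$D_j=\log\frac{w_{n,j}(Y_j|X)}{p(Y_j|Y_{-j})}.$$

Then $\imath_P(X;Y)-D_j$ does not depend on $Y_j$. We have

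$$(D_j)_+\le\ell_j+\Big(\log\frac{q_{n,j}(Y_j)}{p(Y_j|Y_{-j})}\Big)_+.$$

By (10), $\mathbb E(D_j)_+^2\le2\mathbb E\ell_j^2+4$ and $\mathbb E(-D_j)_+^2\le2$. The same argument shows that $\imath_P(X;Y)$ is square integrable.

The Efron–Stein inequality, applied conditionally on $X$, gives

$$\mathbb E\operatorname{Var}\big(\imath_P(X;Y)\mid X\big)\le\sum_j\mathbb ED_j^2\le(2K_0+6)n.$$

By Chebyshev's inequality, $\psi_n(\gamma)\le(4K_0+12)/(n\gamma^2)$. So the channel is stable.

For boundedness, take $q_n=\prod_jq_{n,j}$, so that $\log(w_n/q_n)\le\sum_j\ell_j$. Given $X$, this sum has mean at most $n\sqrt{K_0}$ and variance at most $K_0n$. Since $(u-n)_+\le u^2/n$, condition (4) holds with $\kappa=K_0+2$.

In the Gaussian case, multiply the output by $\Sigma_n^{-1/2}$. This preserves information densities and makes the noise white, with signal energy at most $Sn$. Take each $q_{n,j}$ to be the standard Cauchy density. Then

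$$\ell_j\le\log\big(2(1+Y_j^2)\big)\le1+|Y_j|,$$

so (9) holds with $K_0=4+2S$. ∎
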